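# Is the Blend Harder than Its Ingredients? Hybrid $k$-Clustering at the $k$-Center Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid $k$-Clustering asks for $k$ balls of radius $r$ that minimize the total distance from $n$ given points to their union. It contains $k$-Median, which has a constant-factor approximation, and $k$-Center, which has a $2$-approximation. We ask whether one polynomial-time algorithm can keep both guarantees, that is, achieve a constant factor in the cost using balls of radius $2r$.

In general metrics it cannot. Every constant factor is NP-hard, and so is $2^{\log^{1-\eta}n}$ under quasi-polynomial reductions. For balls of radius $(2+\gamma)r$, the best cost factor is $(1/\gamma)^{\Theta(1)}$ as $\gamma\to0$: we achieve $O(1/\gamma)$ and show that $(1/\gamma)^{c}$ is NP-hard for a constant $c>0$.

In fixed dimension this blow-up disappears. For arbitrary $k$, we find in polynomial time $k$ balls whose cost is within $1+\varepsilon$ of the optimum. At most $\varepsilon k$ of them have radius $(2+\varepsilon)r$, and the others have radius $(1+\varepsilon)r$.

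## 1 Introduction

A shop plans to open $k$ depots. Its own vans deliver within distance $r$ of a depot, and a courier, who charges by the kilometer, takes a parcel the rest of the way. If $r=0$, minimizing the courier's bill is $k$-Median. Deciding whether the bill can be zero is $k$-Center. Fomin, Golovach, Inamdar, Saurabh, and Zehavi [14] introduced the general problem as a blend of these two.

For a point $p$ and a set $F$, write $\mathsf{dist}_r(p,F):=\max\{\mathsf{dist}(p,F)-r,\,0\}$.

> **Hybrid $k$-Clustering**
>
> **Input.** A set $P$ of $n$ points, an integer $k\ge1$, and a radius $r\ge 0$.
>
> **Task.** Choose a set $F$ of at most $k$ centers minimizing $\mathsf{cost}_r(P,F):=\sum_{p\in P}\mathsf{dist}_r(p,F)$.

In the *metric* version, $P$ is a finite metric space and $F\subseteq P$. In the *Euclidean* version, $P\subset\mathbb R^d$ and the centers may lie anywhere in $\mathbb R^d$. The optimal cost is denoted by $\mathsf{OPT}_r$. An *$(\alpha,\beta)$-approximation* is a set $F$ of at most $k$ centers with $\mathsf{cost}_{\beta r}(P,F)\le\alpha\cdot\mathsf{OPT}_r$.

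### 1.1 Our Results and Techniques

The $(1+\varepsilon,1+\varepsilon)$-approximations of [14, 15] take time exponential in $k$. For polynomial time, classical results on $k$-Center single out the radius factor $2$.

**Proposition 1.**

- *For any $\alpha$, finding an $(\alpha,\beta)$-approximation is NP-hard for $\beta<2$ in the metric version [17], and for $\beta<1.82$ in the plane [12].*
- *A $(2n,2)$-approximation can be found in polynomial time [16].*

The first item concerns instances with $\mathsf{OPT}_r=0$. For the second, an optimal solution leaves every point within $r+\mathsf{OPT}_r$ of a center, so the algorithm of Gonzalez leaves every point within $2r+2\,\mathsf{OPT}_r$.

Every published lower bound that we know for the problem comes from one of its two special cases. On their evidence, the factor $2n$ could be replaced by the constant available for $k$-Median. This suggests the following question: *can the radius factor of $k$-Center and the cost factor of $k$-Median be achieved together, or is the blend harder than its ingredients?*

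Our main theorem shows that the blend is much harder.

**Theorem 2.** *There is a constant $c>0$ such that the following hold for metric Hybrid $k$-Clustering.*

1. *For every sufficiently small fixed $\gamma>0$, finding a $((1/\gamma)^{c},\,2+\gamma)$-approximation is NP-hard. In particular, finding an $(\alpha,2)$-approximation is NP-hard for every constant $\alpha$.*
2. *For every fixed $0<\eta<1$, no polynomial-time algorithm finds a $(2^{\log^{1-\eta}n},\,2)$-approximation, unless $\mathsf{NP}\subseteq\mathsf{DTIME}(n^{\mathrm{polylog}\,n})$.*

Polynomial growth in $1/\gamma$ is the true behavior.

**Theorem 3.** *Suppose that $k$-Median has a polynomial-time $\kappa$-approximation. Then, for every $\gamma>0$, a randomized polynomial-time algorithm for metric Hybrid $k$-Clustering returns at most $k$ centers $F$ with*
$$\mathbb E\big[\mathsf{cost}_{(2+\gamma)r}(P,F)\big]\le\kappa\,(1+2/\gamma)\cdot\mathsf{OPT}_r .$$

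Hence, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, a constant cost factor is achievable exactly when $\beta>2$, and the best factor at $\beta=2+\gamma$ is $(1/\gamma)^{\Theta(1)}$ as $\gamma\to 0$.

In low dimension, the setting of [14], the cost factor need not grow at all as $\beta$ approaches $2$. Moreover, only a few balls have to be doubled.

**Theorem 4.** *Let $0<\varepsilon\le1/2$. There is a randomized algorithm that, given an instance $\mathcal I$ in $\mathbb R^d$ with $r>0$, runs in time $2^{(d/\varepsilon)^{O(d^2)}}\cdot|\mathcal I|^{O(1)}$ and returns at most $k$ balls. At most $\varepsilon k$ of them have radius $(2+\varepsilon)r$, and the others have radius $(1+\varepsilon)r$. With probability at least $1/2$, the total distance from $P$ to their union is at most $(1+\varepsilon)\,\mathsf{OPT}_r$.*

Here $|\mathcal I|$ is the input length, and real arithmetic has unit cost. The excluded case $r=0$ is $k$-Median. Theorem 4 gives a $(1+\varepsilon,2+\varepsilon)$-approximation in polynomial time for all $k$. When $\varepsilon<1/k$, no ball is doubled, so for fixed $d$ it also implies the main theorem of [14].

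We now describe the ideas. In the hard instances of Theorem 2, we have $r=1$, and the gap comes from distances that exceed $2$ only slightly. The basic gadget is an eight-cycle with two centers, which has two intended states. Two doubled balls can imitate both states at once, but only by leaving a heavy point just outside. This lets us charge for every label used in a Label Cover instance. We must also stop a doubled ball from serving several gadgets, which would free other centers. For this we arrange the points in five levels, with decreasing weights and increasing edge lengths. A center at an earlier level can cheaply serve a point at a later level, whereas the reverse is prohibitively expensive.

Both algorithms start from a net that is chosen greedily in random order. A symmetry argument shows that moving each point to its net point preserves the expected cost of every fixed solution exactly. On a net of spacing $(2+\gamma)r$, the problem is within a factor $1+2/\gamma$ of $k$-Median, which gives Theorem 3. For Theorem 4, a $k$-Median solution on the net guides a dynamic program over a random quadtree. A point inside an optimal ball costs nothing, so it cannot absorb any error. When the quadtree separates such a point from its center, we move an optimal center to the nearby net point and double its ball.

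### 1.2 Related Problems

**Hybrid clustering.** Gadekar and Inamdar [15] removed the exponential dependence on $d$ from the scheme of [14] and extended it to other classes of metrics. For general metrics, Fomin et al. remark that the method of [6] should give an $(18,6)$-approximation, and they suggest looking for better constants.

**Ordered objectives.** The function $\mathsf{cost}_r$ serves as a proxy for the $\ell$-Centrum objective in the work of Chakrabarty and Swamy [7], and Pulyassary and Swamy [20] use it for sampling with a tripled radius. The closest precedent for Theorem 3 is the reduction in [6] from $\ell$-Centrum to LP-relative algorithms for $k$-Median. Approximating the $k$-Center and $k$-Median objectives simultaneously [2, 10] is a different task, since there a point pays its full distance.

**Metric and Euclidean $k$-Median.** In Theorem 3 one may take $\kappa=3+\varepsilon$ [5] or $\kappa=2+\varepsilon$ [9], and a recent preprint announces $1+2/e+\varepsilon$ [19]. Approximation schemes in low dimension appear in [4, 18, 8]. Theorem 4 builds on the scheme of Cohen-Addad, Feldmann, and Saulpic [8]. From it we take the ideas of moving badly cut points to an approximate solution and of swapping that solution's badly cut centers into the optimum. For $k$-Center, their scheme opens $(1+O(\varepsilon))k$ centers.

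## 2 Hardness in General Metrics

A *Label Cover* instance consists of a bipartite graph $(X,Y,E)$, alphabets $\Sigma_X$ and $\Sigma_Y$, and a map $\phi_{xy}:\Sigma_X\to\Sigma_Y$ for each edge. A labeling of the vertices satisfies the edge $xy$ if $\phi_{xy}$ sends the label of $x$ to the label of $y$. The *value* of the instance is the largest fraction of edges satisfied by one labeling. We use the PCP theorem with parallel repetition in the following standard form.

**Proposition 5 ([3, 13, 21]).** *There is a constant $0<\theta<1$ with the following property. Given a 3-CNF formula of size $N$ and an integer $u\ge1$, one can construct in time $N^{O(u)}$ a Label Cover instance on a biregular graph, with degrees and alphabet sizes at most $7^u$. Its value is $1$ if the formula is satisfiable, and at most $\theta^u$ otherwise.*

As in the connection between Label Cover and monotone formulas [11], we encode the following condition: each $x$ has a label all of whose projections have been paid for.

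### 2.1 Construction

Fix a biregular instance with degrees and alphabet sizes at most $\Delta\ge2$, and an integer $\alpha\ge1$. Set
$$M:=\Delta^2,\quad G:=M|Y|,\quad B:=10\Delta^3,\quad K:=3BG,\quad T:=12\alpha B\Delta^3,$$
and let $\tau_\ell:=T^{\ell-5}$ for $1\le\ell\le5$. Since $|X|\le\Delta|Y|$ and $|Y|\le\Delta|X|$,
$$|X|\,|\Sigma_X|\le G\le\Delta^3|X|. \tag{1}$$

We build a bipartite graph whose vertices, called *sites*, are *hubs* and *terminals*. Each terminal has a level in $\{0,\dots,4\}$.

**Switches.** A switch is the following cycle. The terminals $b,b'$ have level $0$, and the terminals $a,a'$ have level $1$. The other four sites are hubs. We call $h,h'$ the *side hubs* and $e$ the *output*.

```
b ---- m ---- b'
|             |
h             h'
|             |
a ---- e ---- a'
```

**Selectors.** For each $y\in Y$ and $j\in\{1,\dots,M\}$ there is a selector, so there are $G$ in total. It contains a switch $(y,j,\sigma)$ for each $\sigma\in\Sigma_Y$. For every two side hubs in different switches of the selector, it also contains a *conflict terminal* of level $2$, adjacent to these two hubs.

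**Gates.** For each $x\in X$ and $i\in\Sigma_X$ there is a gate $(x,i)$. It contains an *entry hub*, an *exit hub*, and a *guard* terminal of level $3$ adjacent to both. For every neighbor $y$ of $x$ and every $j\le M$, it also contains an *input* terminal of level $2$. This input is adjacent to the entry hub and to the output of the switch $(y,j,\phi_{xy}(i))$.

**Checkers.** For each $x\in X$ there is a *checker* terminal of level $4$, adjacent to the exit hubs of all gates $(x,i)$.

**Weights and lengths.** Hubs have weight $1$. A terminal of level $\ell\ge1$ has weight $1/\tau_\ell$, and all its edges have length $1+\tau_\ell$. A terminal of level $0$ has weight $B/\tau_1$. Its edge to the side hub has length $1$, and its edge to $m$ has length $1+\tau_1$.

The distance between two sites is their shortest-path distance, truncated at $4$. To obtain $P$, replace each site of weight $w$ by $w$ copies at mutual distance $1$. Distinct sites are at distance at least $1$, so this is a metric. For radii of at least $1$, the cost depends only on which sites contain a center. We therefore treat solutions as sets of sites. Finally, set
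$$r:=1,\qquad k:=2\cdot(\text{number of switches})+(\text{number of gates}).$$

By (1), the number of sites is at most $G(8\Delta+2\Delta^2)+G(\Delta^3+3)+G\le5\Delta^3G$. Thus $n\le5\Delta^3G\cdot BT^4$.

### 2.2 Analysis

**Lemma 6.** *If the Label Cover instance has value $1$, then $\mathsf{OPT}_1\le K$.*

*Proof.* Fix a labeling that satisfies all edges. In the switch $(y,j,\sigma)$, open $m$ and $e$ if $\sigma$ is the label of $y$, and open $h$ and $h'$ otherwise. In the gate $(x,i)$, open the exit hub if $i$ is the label of $x$, and the entry hub otherwise. This uses $k$ centers.

Every terminal is adjacent to an open hub. This is immediate for switch terminals, guards, and checkers. A conflict terminal touches two switches, at least one of which has both side hubs open. An input whose entry hub is closed touches an open output, because the labeling satisfies its edge.

Hence each terminal of positive level contributes at most $1$. Each hub is within two edges of a center, so it contributes at most $2$. Together these sites contribute at most $10\Delta^3G=BG$. Terminals of level $0$ contribute $2B$ per selector, so the total is at most $3BG$. ∎

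**Lemma 7.** *If a set $F$ of at most $k$ centers has $\mathsf{cost}_{2+\tau_1/2}(P,F)\le\alpha K$, then the Label Cover instance has value at least $1/(36\alpha)$.*

*Proof.* Say that a site $f$ *serves* a terminal $v$ of level $\ell$ if one of the following holds:

- $f=v$;
- $f$ is a hub adjacent to $v$;
- $f$ is a terminal of level at most $\max\{\ell,1\}$ that shares a hub with $v$.

Let $s$ be the number of terminals that no site of $F$ serves.

**Claim 8.** *We have $s\le|X|/2$ and $(\Delta+1)s\le G$.*

*Proof.* Let $v$ be such a terminal, of level $\ell$, and put $\ell':=\max\{\ell,1\}$. A path from $v$ to a center has at least three edges, or it has two edges and ends at a terminal of level greater than $\ell'$. In both cases its length is at least $2+\tau_{\ell'+1}$. The weight of $v$ is at least $1/\tau_{\ell'}$, so $v$ contributes at least $\tau_{\ell'+1}/(2\tau_{\ell'})=T/2$. Therefore $s\le2\alpha K/T=G/(2\Delta^3)$, and both bounds follow, using (1). ◁

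Add these $s$ terminals to $F$. The resulting set $\hat F$ has at most $k+s$ sites and serves every terminal. From now on, a center is a site of $\hat F$.

Partition the sites into *blocks*. Each switch is a block with quota $2$, and each gate is a block with quota $1$. Each conflict terminal and each checker is a block by itself, with quota $0$. The quotas sum to $k$. A block is *overfull* if it has more centers than its quota.

**Claim 9.** *Every block meets its quota. Consequently, at most $s$ blocks are overfull, and the gates contain at most $G+s$ centers.*

*Proof.* All neighbors of a switch outside its cycle have level $2$. So the four terminals of a switch can be served only from within the cycle, where one site serves at most three of them. The only terminal outside a gate that shares a hub with its guard is a checker, which has level $4$. So the guard is served from within the gate. The consequences follow from $|\hat F|\le k+s$ and (1). ◁

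A switch is *lit* if one of $a,e,a'$ is a center.

**Claim 10.** *At most $(6\alpha+1)G+\Delta s$ switches are lit.*

*Proof.* Call a switch *paying* if $b$ or $b'$ is at distance at least $2+\tau_1$ from $\hat F$. Such a switch contributes at least $B/2$ to the cost of $F$. Hence there are at most $2\alpha K/B=6\alpha G$ paying switches. At most $\Delta s$ switches lie in selectors that contain an overfull block. It remains to show that any other selector has at most one switch that is lit and not paying.

Such a switch has exactly two centers, one of which is in $\{a,e,a'\}$. The sites at distance less than $2+\tau_1$ from $b$ are $b,h,m$, and those for $b'$ are $b',h',m$. So the second center is $m$. Since $a$ and $a'$ are not both centers, one side hub is *idle*: neither it nor either of its two neighbors on the cycle is a center.

Suppose the selector has two such switches. Take an idle side hub in each, and consider the conflict terminal between them. It can be served only by these two hubs, by their neighbors on the cycles, or by a conflict terminal of the same selector. None of these sites is a center, a contradiction. ◁

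Call $x\in X$ *clean* if neither its checker nor any of its gates is overfull. By Claims 8 and 9, at least half of $X$ is clean. The checker of a clean $x$ is not a center, so it is served by the exit hub or the guard of some gate $(x,i_x)$. Define
$$L_y:=\{\phi_{xy}(i_x): x\text{ is a clean neighbor of }y\}.$$

**Claim 11.** $\sum_{y\in Y}|L_y|\le9\alpha|Y|$.

*Proof.* Let $\sigma=\phi_{xy}(i_x)$ with $x$ clean, and let $j\le M$. Consider the input of the gate $(x,i_x)$ that is attached to the switch $(y,j,\sigma)$. The only center in this gate is its exit hub or its guard, and neither serves the input. So the input is served through the output $e$ of the switch. This means that the switch is lit, or that some input adjacent to $e$ is a center.

Each input is attached to just one switch. By Claim 9, the second alternative therefore applies to at most $G+s$ switches. Using Claims 8 and 10,
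$$M\sum_y|L_y|\le(6\alpha+2)G+(\Delta+1)s\le9\alpha G=9\alpha M|Y|.\qquad◁$$

Give each clean $x$ the label $i_x$. Give each $y$ with $L_y\ne\emptyset$ a uniformly random label from $L_y$, and label the remaining vertices arbitrarily. Let $E'$ be the set of edges at clean vertices. By biregularity, $|E'|\ge|E|/2$ and $\sum_{xy\in E'}|L_y|\le9\alpha|E|$. By the Cauchy–Schwarz inequality, the expected number of satisfied edges is at least
$$\sum_{xy\in E'}\frac1{|L_y|}\ge\frac{|E'|^2}{9\alpha|E|}\ge\frac{|E|}{36\alpha}.\qquad∎$$

*Proof of Theorem 2.* Apply the construction to the instance of Proposition 5, with $\Delta=7^u$ and $\alpha=\lfloor\theta^{-u}/37\rfloor$. We take $u$ large enough that $\alpha\ge1$. Then $1/(36\alpha)>\theta^u$, and $T\le C^u$ for an absolute constant $C$.

Let $0\le\gamma\le C^{-4u}/2$, so that $\gamma\le\tau_1/2$, and let $F$ be an $(\alpha,2+\gamma)$-approximation. By Lemmas 6 and 7, the formula is satisfiable if and only if $\mathsf{cost}_{2+\gamma}(P,F)\le\alpha K$.

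For the first item, choose the largest $u$ with $\gamma\le C^{-4u}/2$. Then $u$ is a constant, the reduction takes polynomial time, and $\alpha=2^{\Omega(u)}\ge(1/\gamma)^c$.

For the second item, take $\gamma=0$ and $u=\lceil(\log N)^{1/\eta}\rceil$. The reduction takes quasi-polynomial time, and $\log n=O(u\log N)=O(u^{1+\eta})$. Thus $\log^{1-\eta}n=o(u)$, and $\alpha\ge2^{\log^{1-\eta}n}$ for large $N$. ∎

## 3 Bicriteria Approximation in General Metrics

We use the random pivoting rule that Ailon, Charikar, and Newman [1] applied to correlation clustering.

> **Algorithm 1.** $\mathtt{Pivot}(P,R)$
>
> 1. Set $U\gets P$ and $A\gets\emptyset$.
> 2. While $U\neq\emptyset$: pick $a\in U$ uniformly at random and add it to $A$. For each $p\in U$ with $\mathsf{dist}(p,a)\le R$, set $\pi(p)\gets a$ and delete $p$ from $U$.
> 3. Return the set $A$ of *pivots* and the map $\pi$.

Distinct pivots are more than $R$ apart. The next two lemmas hold in any metric space, and $P$ may be a multiset.

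**Lemma 12.** *For every fixed function $t:P\to\mathbb R$, we have $\mathbb E\sum_{p}t(\pi(p))=\sum_pt(p)$.*

*Proof.* Condition on the set $U$ at the start of a round. Let $Z$ be the set of ordered pairs $(a,p)\in U^2$ at distance at most $R$. In expectation, the points deleted in this round contribute $\frac1{|U|}\sum_{(a,p)\in Z}t(a)$ to the left side and $\frac1{|U|}\sum_{(a,p)\in Z}t(p)$ to the right side. These are equal because $Z$ is symmetric. Now sum over the rounds. ∎

Let $R=(2+\gamma)r$, $\lambda=1+2/\gamma$, and $\psi(x)=\lambda\max\{x-r,0\}$. A direct calculation gives
$$\psi(x)\ge x\quad\text{for }x\ge R/2. \tag{2}$$
Since $\psi$ is convex, it follows that $\psi(x)+\psi(y)\ge x+y$ whenever $x+y\ge R$.

**Lemma 13.** *For every outcome of $\mathtt{Pivot}(P,R)$ and every set $O$ of centers, there is a set $O'\subseteq O\cup A$ with $|O'|\le|O|$ and*
$$\sum_p\mathsf{dist}(\pi(p),O')\le\lambda\sum_p\mathsf{dist}_r(\pi(p),O).$$

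*Proof.* We construct a random $O'$ with $\mathbb E\,\mathsf{dist}(a,O')\le\psi(\mathsf{dist}(a,O))$ for every pivot $a$, which suffices. Assign each pivot to a nearest center of $O$. Consider a center $o$ that receives some pivot. Let $a_1$ be the closest such pivot, at distance $x$. Replace $o$ by $a_1$ with probability $q$, where $qx=\max\{x-\psi(x),0\}$.

The expected distance from $a_1$ to $O'$ is at most $(1-q)x\le\psi(x)$. Any other pivot assigned to $o$ is at a distance $y\ge x$ from $o$, where $x+y>R$ and hence $y>R/2$. Its expected distance to $O'$ is at most
$$y+qx=\max\{y,\ x+y-\psi(x)\}\le\psi(y).\qquad∎$$

*Proof of Theorem 3.* Run $\mathtt{Pivot}(P,R)$. Return a $\kappa$-approximate $k$-Median solution $F\subseteq P$ for the multiset of clients $\{\pi(p):p\in P\}$. The triangle inequality gives $\mathsf{dist}_R(p,F)\le\mathsf{dist}(\pi(p),F)$. If $O$ is an optimal solution, Lemmas 13 and 12 give
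$$\mathbb E\,\mathsf{cost}_R(P,F)\le\kappa\lambda\cdot\mathbb E\sum_p\mathsf{dist}_r(\pi(p),O)=\kappa\lambda\cdot\mathsf{OPT}_r.\qquad∎$$

## 4 Bicriteria Approximation Scheme in Fixed Dimension

We now prove Theorem 4. Write $x_+:=\max\{x,0\}$, and let $B(p,\rho)$ be the closed ball of radius $\rho$ around $p$.

### 4.1 Preprocessing

**Step 1. Rounding to a lattice.** Scale the instance so that $r=10\sqrt d/\varepsilon$. Throughout, $\mathsf{OPT}_r$ is the optimum of this scaled instance. Set
$$r':=r+\sqrt d,\qquad R:=(2+\varepsilon/2)\,r'.$$
Round each point of $P$ to a nearest point of $\mathbb Z^d$, which moves it by at most $\sqrt d/2$.

We work with *small* balls of radius $r'$ and *large* balls of radius $R$. One checks that $r'+\sqrt d/2\le(1+\varepsilon)r$ and $R+\sqrt d/2\le(2+\varepsilon)r$. So enlarging the balls to the radii of Theorem 4 lets us undo the rounding without increasing the cost.

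From now on $P$ is the rounded multiset. After a translation, it lies in $\Gamma:=\{0,\dots,2^H-1\}^d$, where $H$ is polynomial in $|\mathcal I|$ and $\log(1/\varepsilon)$.

For the analysis, round an optimal solution to the lattice and clamp its coordinates into $\Gamma$. Repeating a center if necessary, we obtain a list $O$ of exactly $k$ centers such that
$$\sum_{p\in P}t(p)\le\mathsf{OPT}_r,\qquad\text{where }t(p):=\mathsf{dist}_{r'}(p,O).$$
Let $o(x)$ be the first entry of $O$ that is nearest to $x$.

**Step 2. Finding a reference solution.** Run $\mathtt{Pivot}(P,R)$. Using [5], compute a $4$-approximate $k$-Median solution $L$ for the clients $\{\pi(p):p\in P\}$, with centers restricted to $A$. Let $\ell(p)$ be a point of $L$ nearest to $\pi(p)$, with ties broken by a fixed order.

A pivot $a$ is *near* if $\mathsf{dist}(a,O)\le R/2$, and *far* otherwise. The *slack* of $p$, used only in the analysis, is
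$$s(p):=\mathsf{dist}(\pi(p),L)+\begin{cases}0&\text{if }\pi(p)\text{ is near},\\ \mathsf{dist}(\pi(p),O)&\text{if }\pi(p)\text{ is far}.\end{cases}$$
Put $S(p):=R+s(p)$.

**Lemma 14.**

1. $\mathbb E\sum_ps(p)\le45\,\mathsf{OPT}_r/\varepsilon$.
2. *If $s(p)=0$, then $\pi(p)=\ell(p)$ and this pivot is near. Otherwise $S(p)\le3s(p)$.*
3. *We have $\mathsf{dist}(p,\ell(p))\le S(p)$, $\ \mathsf{dist}(\ell(p),O)\le S(p)$, and $\mathsf{dist}(p,O)+R/2\le2S(p)$.*

*Proof.* Apply Section 3 with radius $r'$ and $\gamma=\varepsilon/2$, so that $\lambda\le5/\varepsilon$. Moving each center of the set $O'$ from Lemma 13 to a nearest pivot at most doubles its $k$-Median cost. Hence $\sum_p\mathsf{dist}(\pi(p),L)\le8\lambda\sum_pt(\pi(p))$. By (2), a far pivot $a$ has $\mathsf{dist}(a,O)\le\lambda t(a)$. Thus $\sum_ps(p)\le9\lambda\sum_pt(\pi(p))$, and Lemma 12 gives the first item.

Each of the two terms of $s(p)$ is either zero or greater than $R/2$, which gives the second item. The third follows from the triangle inequality through $\pi(p)$. ∎

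**Step 3. Building a random quadtree.** Set
$$\delta:=\frac{\varepsilon^2}{10^4(2R+1)^d},\qquad\Lambda:=\frac{4d}{\delta}.$$
Choose $v\in\Gamma$ uniformly and independently of Step 2. The root cell is the lattice cube $\{0,\dots,2^{H+1}-1\}^d-v$, which contains $\Gamma$. Each cell is split into $2^d$ children, down to cells of side $1$, which are single points.

For $x\in\Gamma$, call $B(x,\rho)$ *cut* if no cell of side at most $\max\{1,\Lambda\rho\}$ contains $B(x,\rho)\cap\Gamma$.

**Observation 15.** *A fixed ball is cut with probability at most $\delta$.*

*Proof.* If $\rho<1$, the ball contains only one lattice point. Otherwise, let $2^i$ be the largest power of two not exceeding $\Lambda\rho$. If $i>H$, the root is a suitable cell. If $i\le H$, then along each axis, the cells of side $2^i$ separate lattice points of the ball with probability at most $2\rho/2^i\le4/\Lambda$. Now sum over the $d$ axes. ∎

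### 4.2 Main Algorithm

A point $p$ is *displaced* if $B(p,\mathsf{dist}(p,\ell(p)))$ is cut. Its *request* is
$$(q,h):=\begin{cases}\big(\ell(p),\ \mathsf{dist}(p,\ell(p))\big)&\text{if $p$ is displaced},\\ (p,0)&\text{otherwise}.\end{cases}$$
In both cases,
$$h+\mathsf{dist}(q,\ell(p))=\mathsf{dist}(p,\ell(p)),\ \text{ and $q$ and $\ell(p)$ share a cell of side at most }\Lambda S(p). \tag{3}$$

A *configuration* is a nonempty set of small and large balls centered at points of the root cell. Let $j$ be the least integer with $2^j\ge2\sqrt d\,\Lambda R/\delta$. The *pixels* of a cell $Q$ are its subcells of side $\max\{1,\,\mathrm{side}(Q)/2^{2j}\}$. The *pattern* of $Q$ records which pixels contain a center. For each such pixel $Z$, it also records the largest radius $\mathrm{rad}(Z)$ of a ball centered in $Z$.

Fix a configuration and a point $p$ with request $(q,h)$. Let $Q_0(q)$ be the smallest cell that contains both $q$ and a center. Let $Q(q)$ be its ancestor $j$ levels higher, or the root if there is no such ancestor. Define
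$$\mathsf{charge}(p):=\min_Z\Big(h+\max_{z\in Z}\mathsf{dist}(q,z)-\mathrm{rad}(Z)\Big)_+,$$
where $Z$ ranges over the pixels of $Q(q)$ that contain a center. Since $h=\mathsf{dist}(p,q)$, the charge is at least the distance from $p$ to the union of the balls.

> **Algorithm 2.** $\mathtt{FewLargeBalls}(P,k,r,\varepsilon)$
>
> 1. Perform Steps 1–3 and form the requests.
> 2. Among configurations with at most $k$ balls, at most $\varepsilon k$ of them large, find one of minimum total charge.
> 3. Enlarge its radii to $(1+\varepsilon)r$ and $(2+\varepsilon)r$, and return it.

### 4.3 Analysis

**Lemma 16.** *Algorithm 2 can be implemented in time $2^{(d/\varepsilon)^{O(d^2)}}\cdot|\mathcal I|^{O(1)}$.*

*Proof.* Let $q$ lie in a cell $Q$. Whether $Q(q)=Q$ depends only on which subcells at most $j+1$ levels below $Q$ contain a center. As $j+1\le2j$, the pattern of $Q$ determines this, and it then also determines the charge. So the total charge has the form $\sum_Qc_Q(\text{pattern of }Q)$, where $c_Q=0$ if $Q$ contains no request. The pattern of a cell is determined by the patterns of its children.

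We use dynamic programming over the at most $n(H+2)$ cells that contain a request, together with their children. An entry is indexed by a cell $Q$, a pattern, and integers $0\le k_1,k_2\le k$. It stores the minimum of $\sum_{Q'\subseteq Q}c_{Q'}$ over all ways to realize the pattern with at most $k_1$ balls centered in $Q$, at most $k_2$ of them large.

For a leaf or a cell without requests, it is best to use one ball per nonempty pixel. So the entry is $0$ or $\infty$, as counting pixels shows. For any other cell, try all tuples of patterns of its children, and distribute $k_1$ and $k_2$ by adding the children one at a time. At the root, minimize over nonempty patterns.

A cell has at most $3^{2^{2jd}}$ patterns, and $2^j=(d/\varepsilon)^{O(d)}$. The time bound follows. ∎

Next we show that the charge is accurate when a small cell contains both the request and a good center. It is exact at the scale of $R$, which we need for points without slack.

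**Lemma 17.** *Let $p$ have request $(q,h)$, and let $B(f,\rho)$ be a ball of the configuration. If $q$ and $f$ share a cell of side at most $2\Lambda S(p)$, then*
$$\mathsf{charge}(p)\le\big(h+\mathsf{dist}(q,f)-\rho\big)_++6\delta\,s(p).$$

*Proof.* Let $C$ be the shared cell, write $S=S(p)$, and put $\mu:=\delta S/R$. We have $Q_0(q)\subseteq C$ and $\sqrt d\cdot\mathrm{side}(C)/2^j\le\mu$. The pixels of $Q(q)$ have side at most $\max\{1,\mathrm{side}(Q_0(q))/2^j\}$, so their diameter is at most $\mu$.

Suppose first that $\mu\le1$. Then $\mathrm{side}(C)\le2^j$, so $C\subseteq Q(q)$ and the pixels are single points. The pixel $\{f\}$ gives the bound without any error term.

Now suppose that $\mu>1$. Then $R<\delta S$, so $s(p)>0$ and $S\le3s(p)$. Also $\mu\le\delta S$, so it suffices to bound the error by $R+\mu$. If $f\in Q(q)$, the pixel of $f$ gives an error of at most $\mu$. Otherwise $Q(q)$ is a proper subcell of $C$, so $Q_0(q)$ has side less than $\mathrm{side}(C)/2^j$ and diameter at most $\mu$. This cell contains $q$ and a nonempty pixel. Therefore
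$$\mathsf{charge}(p)\le h+\mu\le(h+\mathsf{dist}(q,f)-\rho)_++R+\mu.\qquad∎$$

**Lemma 18.** *With probability at least $1/2$, some configuration with at most $k$ balls, at most $\varepsilon k$ of them large, has total charge at most $(1+\varepsilon)\,\mathsf{OPT}_r$.*

*Proof.* Fix the outcome of Step 2. If an entry $o$ of $O$ equals $o(\ell)$ for some $\ell\in L$, choose such an $\ell$ closest to $o$ and call it the *mate* of $o$. Map each mate to its entry. Since $|L|\le k$, this map extends to an injection $\sigma$ from $L$ to the entries of $O$.

Every near pivot $a\in L$ is the mate of $o(a)$, because two pivots cannot both be within $R/2$ of $o(a)$. So $\sigma(a)=o(a)$ for these pivots.

Let $W_0$ be the set of $\ell\in L$ for which $B(\ell,2\,\mathsf{dist}(\ell,O))$ is cut. Call $p$ *unlucky* if it is displaced, or $B(p,2S(p))$ is cut, or $o(p)\in\sigma(W_0)$. By Observation 15, this has probability at most $3\delta$. Define
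$$W_1:=\{\pi(p): p\text{ is unlucky and }s(p)=0\},\qquad W:=W_0\cup W_1 .$$
By Lemma 14, $W_1$ consists of near pivots in $L$. Place a large ball at each point of $W$, and a small ball at each entry of $O$ outside $\sigma(W)$. This uses at most $k$ balls.

The points sent to one pivot occupy at most $(2R+1)^d$ positions, and points at the same position are lucky or unlucky together. Therefore
$$\mathbb E|W|\le\delta k+3\delta(2R+1)^dk\le\varepsilon k/4. \tag{4}$$

We now bound the charge of a point $p$.

**Case 1. $p$ is lucky.** Its request is $(p,0)$. Either $o(p)$ keeps its small ball, or $o(p)=\sigma(a)=o(a)$ for some $a\in W_1$. In the latter case the large ball at $a$ contains $B(o(p),r')$, because $R/2+r'\le R$.

In both cases the configuration has a ball within distance $t(p)$ of $p$, whose center $f\in\Gamma$ satisfies $\mathsf{dist}(p,f)\le\mathsf{dist}(p,O)+R/2\le2S(p)$. Since $B(p,2S(p))$ is not cut, Lemma 17 gives $\mathsf{charge}(p)\le t(p)+6\delta s(p)$.

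**Case 2. $p$ is unlucky and $s(p)=0$.** There is a large ball at $\ell(p)=\pi(p)\in W_1$, and it contains $p$. By (3) and Lemma 17, $\mathsf{charge}(p)=0$.

**Case 3. $p$ is unlucky and $s(p)>0$.** Write $\ell=\ell(p)$. We first find a center $f$ within distance $2S(p)$ of $\ell$ that shares with $\ell$ a cell of side at most $2\Lambda S(p)$. If $\ell\in W_0$, take $f=\ell$. Otherwise, note that $o(\ell)$ is removed only if its mate is in $W$, so one of these two is a center. Both lie in $B(\ell,2\,\mathsf{dist}(\ell,O))$, which is not cut and has radius at most $2S(p)$.

The cell just found and the cell in (3) both contain $\ell$, so the larger one contains both $q$ and $f$. By (3) and Lemmas 17 and 14,
$$\mathsf{charge}(p)\le\mathsf{dist}(p,\ell)+\mathsf{dist}(\ell,f)+6\delta s(p)\le3S(p)+6\delta s(p)\le9s(p)+6\delta s(p).$$

Summing over the three cases, the total charge is at most $\mathsf{OPT}_r+D$, where
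$$D:=6\delta\sum_ps(p)+9\sum_{p\text{ unlucky}}s(p)\ \ge 0.$$
Taking expectations first over the quadtree and then over the pivots gives
$$\mathbb E\,D\le33\delta\cdot45\,\mathsf{OPT}_r/\varepsilon\le\varepsilon\,\mathsf{OPT}_r/4.$$
By Markov's inequality and (4), each of the events $D>\varepsilon\,\mathsf{OPT}_r$ and $|W|>\varepsilon k$ has probability at most $1/4$. (If $\mathsf{OPT}_r=0$, then $D=0$ with probability one.) ∎

*Proof of Theorem 4.* The cost of the returned balls is at most the minimum total charge. Lemma 18 bounds this charge, and Lemma 16 bounds the running time. ∎

**The number of large balls.** The bound $\varepsilon k$ cannot be replaced by $k^{1-\eta}$ for a fixed $\eta>0$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. By [12], it is NP-hard to distinguish planar sets covered by $k_0$ unit disks from those not covered by $k_0$ disks of radius $1.8$. Take $N$ distant copies of such a set, with $r=1$ and $k=Nk_0$. In the first case $\mathsf{OPT}_r=0$. In the second case, a solution of cost zero uses at least $k_0+1$ balls in each copy without a large ball. This requires $(N-k^{1-\eta})(k_0+1)\le Nk_0$, which fails for some $N$ polynomial in $k_0$.

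## 5 Conclusion and Future Directions

Hybrid $k$-Clustering has a source of hardness that is absent from both $k$-Median and $k$-Center. In general metrics, approaching the radius factor $2$ forces a polynomial blow-up in the cost. In fixed dimension, one can approach it with almost no loss in cost, while doubling only a small fraction of the balls.

Several questions remain. We have not determined the exponent in $(1/\gamma)^{\Theta(1)}$. Our upper bound is $1$, and our lower bound is a small constant that depends on parallel repetition. At radius exactly $2r$, the best cost factor lies between $2^{\log^{1-\eta}n}$ and $O(n)$. Finally, Theorem 2 does not apply to Euclidean inputs, and Theorem 4 needs a radius slightly above $2r$. Is there a polynomial-time $(1+\varepsilon,2)$-approximation in the plane?
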